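# Optimal lower bound on the Lyapunov spacings of anisotropic multichannel disordered wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ coupled Schrödinger channels subject to a Gaussian white noise with arbitrary nondegenerate covariance and to an arbitrary bounded stationary matrix potential $V(x)$. In the unitary class, we prove that consecutive Lyapunov exponents at energy $E$ differ by at least $T/(2\kappa^2)$, and that the localization length is at most $4\kappa^2/T$. Here $2T$ is the smallest eigenvalue of the covariance and $\kappa=\sup_x\|V(x)-E\|^{1/2}+CJ^{2/3}$, where $J^2$ bounds the total noise acting on a channel and $C$ is an absolute constant. The isotropic model recently solved by Grabsch attains these bounds at weak disorder. In that limit its spacing, the DMPK value, is therefore the smallest possible for given $T$ and $\sup_x\|V-E\|$. We also treat the orthogonal class, and bound the fluctuations and the mean conductance of finite wires without assuming stationarity.

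*Introduction.—* Anderson localization [1] in a wire with $N$ channels is described by $N$ Lyapunov exponents. The theory of Dorokhov, Mello, Pereyra and Kumar (DMPK) [2,3] assumes weak scattering and statistically equivalent channels, and gives equally spaced exponents. Microscopic models were long accessible mainly by perturbation theory [4]. For an isotropic matrix white noise, the density of states is now known exactly [5], and Grabsch [6] has computed the whole Lyapunov spectrum in the unitary class. The spacings take the DMPK value $T/(2E)$ at large positive energy, take the value $T/|E|$ at large negative energy, and are unequal in between. Anisotropic wires are left open in Ref. [6].

How far can the spacings move once isotropy is dropped? In particular, can unequal thresholds, correlated disorder or a carefully designed potential bring two exponents together, or produce a much larger localization length?

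General theory shows that the exponents are distinct, with no estimate [7]. Bounds valid for any bounded background were obtained in Refs. [8,9]. They require noise in every entry of the transfer matrix, which excludes Schrödinger equations, and their constants may depend on the dimension. The closest results concern the block Anderson model on the lattice. For GOE blocks, Drogin [10] proved by Malliavin calculus that every spacing is at least $c/N$. For GUE blocks, Yin [11] determined the localization scale in the bulk up to factors $N^{\epsilon}$. Neither work identifies the optimal constant.

Here we find this constant for continuous wires at weak disorder, allowing any nondegenerate covariance and any bounded background. The bound itself holds for every $N$, energy and disorder strength.

*Model and main results.—* We work with real ($\beta=1$) or complex ($\beta=2$) wave functions and the equation

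$$
-\partial_x^2\psi+[V(x)+W(x)]\psi=E\psi,\qquad W(x)\,dx=\sum_\alpha B_\alpha(x)\,dw_\alpha(x). \tag{1}
$$

The $w_\alpha$ are finitely many independent standard Brownian motions. The $N\times N$ Hermitian matrices $V$ and $B_\alpha$ are given measurable functions, real if $\beta=1$. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, and $\langle\cdot\rangle$ for the noise average. We assume that, for all $x$ and all Hermitian $G$ (real if $\beta=1$),

$$
\sum_\alpha(\mathrm{Tr}\,B_\alpha G)^2\ge 2T|G|^2,\qquad \Big\|\sum_\alpha B_\alpha^2\Big\|\le J^2,\qquad \|V-E\|\le\Lambda, \tag{2}
$$

with $T>0$. Taking $G$ of rank one shows that $2T\le J^2$. The model of Ref. [6] has $\beta=2$, $V=0$, $J^2=2NT$ and equality in the first condition.

Fix a wave number $q>0$, and let $M(y,x)$ be the transfer matrix of $(\psi,\psi'/q)$ from $x$ to $y$. It conserves the current:

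$$
M^\dagger\Sigma M=\Sigma,\qquad \Sigma=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

The singular values of $M(L,0)$ are $e^{\pm\sigma_k}$, with $\sigma_1\ge\dots\ge\sigma_N\ge0$. The conductance between ideal leads of wave number $q$ is $g=\sum_k\cosh^{-2}\sigma_k$ [3].

We call the wire *stationary* if $(V,B_\alpha)$ is constant, periodic, or more generally a stationary ergodic process independent of the noise. Then $\sigma_k/L$ converges almost surely and in mean to the Lyapunov exponent $\gamma_k$, which does not depend on $q$. The localization length is $1/\gamma_N$.

**Theorem 1.** *There is an absolute constant $C_1$ such that every stationary wire satisfying (2) obeys*

$$
\gamma_k-\gamma_{k+1}\ge\frac{\beta T}{4\kappa^2}\quad(k<N),\qquad \gamma_N\ge\frac{T}{4\kappa^2},\qquad \kappa=\sqrt\Lambda+C_1J^{2/3}. \tag{3}
$$

At weak disorder, $J^2\ll\Lambda^{3/2}$, the right-hand sides are the DMPK values at energy $\Lambda$, uniformly in $N$. We show below that they are optimal for $\beta=2$. The background is not a small perturbation: it may be as large as the energy, close channels or open spectral gaps.

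Theorem 1 follows from a statement at finite length. A *frame* is a $2N\times N$ matrix $\Xi_0$ with $\Xi_0^\dagger\Xi_0=1$ and $\Xi_0^\dagger\Sigma\Xi_0=0$. The Dirichlet condition is an example. The map $\Xi_0\mapsto(\Xi_0,\Sigma\Xi_0)$ identifies frames with the compact connected group $\mathcal U$ of unitary matrices (real if $\beta=1$) commuting with $\Sigma$. An overline denotes the Haar average over frames. As in Ref. [6], we use a QR decomposition:

$$
\Xi(x)=M(x,0)\Xi_0,\qquad \Xi(L)=QR,\qquad a_k=\ln R_{kk},
$$

where $Q^\dagger Q=1$ and $R$ is upper triangular with positive diagonal.

**Theorem 2.** *There is an absolute constant $C_0\geq 2$ with the following property. Assume (2), $q^2\ge\Lambda$, $q^{3/2}>C_0J$ and $qL\ge C_0$, and set*

$$
\tau=\frac{T}{4q^2}\Big(1-\frac{C_0J}{q^{3/2}}\Big)\Big(L-\frac{C_0}{q}\Big).
$$

*Then $\mathrm{Var}(\lambda\cdot a)\ge\tau|\lambda|^2$ for every frame and every $\lambda\in\mathbb R^N$, and*

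$$
\overline{\langle a_k-a_{k+1}\rangle}\ge\beta\tau,\qquad \overline{\langle a_N\rangle}\ge\tau,\qquad \langle g\rangle\le 2N^2e^{-\tau/2}. \tag{4}
$$

*If moreover $q^2/3\le V(x)-E\le q^2$ for all $x$, so that all channels are closed, these bounds hold with $2\tau$ in place of $\tau$.*

The proof combines a lower bound on fluctuations with an upper bound on one moment. This strategy is due to Aizenman and Schenker [12]. Our contribution is a fluctuation bound with the optimal constant. With $\phi(\lambda)=\ln\langle e^{\lambda\cdot a}\rangle$, it reads

$$
\phi(2\lambda)-2\phi(\lambda)\ge\tau|\lambda|^2\qquad\text{for every frame and } |\lambda|\le2. \tag{5}
$$

We first prove (5), then deduce the theorems and discuss their optimality.

*Fluctuations from a response matrix.—* We measure lengths in units of $1/q$. This replaces $T$ by $T/q^3$ and $J$ by $J/q^{3/2}$. We may thus take $q=1$, $\|V-E\|\le1$ and $J\le 1$. The letters $c,C$ denote positive absolute constants. The transfer matrix solves

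$$
dM=\Big(\mathcal A\,dy+\sum_\alpha\mathcal N_\alpha\,dw_\alpha\Big)M,\qquad 
\mathcal A=\begin{pmatrix}0&1\\V-E&0\end{pmatrix},\quad 
\mathcal N_\alpha=\begin{pmatrix}0&0\\B_\alpha&0\end{pmatrix}.
$$

The Itô and Stratonovich conventions agree because $\mathcal N_\alpha^2=0$.

Fix a frame and $|\lambda|\le2$, and regard $F=e^{\lambda\cdot a}$ as a function of $\Xi(L)$. Since $d\ln R_{kk}=\mathrm{Re}\,(Q^\dagger d\Xi\,R^{-1})_{kk}$, we have

$$
dF=\mathrm{Re}\,\mathrm{Tr}[(\nabla F)^\dagger d\Xi],\qquad (\nabla F)^\dagger=FR^{-1}\hat\lambda Q^\dagger,\qquad \hat\lambda=\mathrm{Diag}(\lambda).
$$

Both $F$ and $|\nabla F|$ are bounded polynomially in $\|M\|=\|M^{-1}\|$, so all their moments are finite.

Let $\langle\cdot\rangle_x$ be the average conditioned on the noise up to $x$. Define

$$
F_x=\langle F\rangle_x,\qquad D(x)=\langle M(L,x)^\dagger\nabla F\rangle_x ,
$$

and let the *response matrix* $\Gamma(x)$ be the Hermitian part of $\Xi(x)D(x)^\dagger\Sigma$. For any Hermitian $2N\times2N$ matrix we use the notation

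$$
\Gamma=\begin{pmatrix}G&P^\dagger\\P&H\end{pmatrix},\qquad S=P+P^\dagger,\qquad K=P-P^\dagger,
$$

$$
I(\Gamma)=\tfrac12\mathrm{Tr}\,(\Gamma\Sigma)^2=\tfrac14|S|^2-\tfrac14|K|^2-\mathrm{Tr}\,GH .
$$

The response matrix has three properties.

First, its block $G$ controls the fluctuations. The Malliavin derivative of $\Xi(L)$ with respect to $w_\alpha$ at $x$ is $M(L,x)\mathcal N_\alpha\Xi(x)$. The Clark–Ocone formula [13] states that the integrand of the martingale $F_x$ is the conditional average of the Malliavin derivative of $F$. Hence

$$
dF_x=\sum_\alpha\mathrm{Re}\,\mathrm{Tr}[D^\dagger\mathcal N_\alpha\Xi]\,dw_\alpha=\sum_\alpha\mathrm{Tr}[B_\alpha G]\,dw_\alpha ,
$$

and the first condition in (2) gives

$$
\partial_x\langle F_x^2\rangle\ge2T\langle|G(x)|^2\rangle. \tag{6}
$$

Second, $I(\Gamma)$ is known exactly. We have $\Gamma\Sigma=-\frac12(\Xi D^\dagger+\Sigma D\Xi^\dagger\Sigma)$. In the trace of the square, the cross terms vanish because $\Xi^\dagger\Sigma\Xi=0$, leaving $I=\frac14\mathrm{Re}\,\mathrm{Tr}(D^\dagger\Xi)^2$. The matrix $D^\dagger\Xi=\langle FR^{-1}\hat\lambda R\rangle_x$ is upper triangular with diagonal entries $\lambda_kF_x$. Therefore

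$$
I(\Gamma(x))=\tfrac14|\lambda|^2F_x^2. \tag{7}
$$

This is the classical counterpart of the fact that the Casimir operator is scalar on a principal series representation.

Third, the relation $M\Sigma=\Sigma(M^{-1})^\dagger$ shows that, for $x\le y\le L$,

$$
\Gamma(x)=\big\langle M^{-1}\,\Gamma(y)\,(M^{-1})^\dagger\big\rangle_x,\qquad M=M(y,x). \tag{8}
$$

At the end point $\Xi D^\dagger=FQ\hat\lambda Q^\dagger$, so $|\Gamma(L)|\le|\lambda|F$.

Let $M_0=M_0(y,x)$ be the transfer matrix without noise. In the End Matter we deduce from (8) that, for $0\le y-x\le1$,

$$
\Big\langle\big|\langle\Gamma(y)\rangle_x-M_0\Gamma(x)M_0^\dagger\big|^2\Big\rangle\le CJ^2\langle|\Gamma(y)|^2\rangle,\qquad 
\langle|\Gamma(x)|^2\rangle\le C\langle|\Gamma(y)|^2\rangle. \tag{9}
$$

In view of (6) and (7), we must show that $2|G|^2$ is at least $I$ on average along the wire, up to small errors.

*A sum of squares for the noiseless wire.—* Consider a noiseless trajectory $y\mapsto M_0\Gamma M_0^\dagger$. It conserves $I$. With $\mathcal E=E-V$, its blocks obey

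$$
G'=S,\qquad S'=2H-\mathcal EG-G\mathcal E,\qquad H'=-\mathcal EP^\dagger-P\mathcal E. \tag{10}
$$

It follows that

$$
\begin{aligned}
(\mathrm{Tr}\,GS)'&=|S|^2+2\,\mathrm{Tr}\,GH-2\,\mathrm{Tr}\,G\mathcal EG,\\
(\mathrm{Tr}\,SH)'&=2|H|^2-2\,\mathrm{Re}\,\mathrm{Tr}\,H\mathcal EG-\mathrm{Tr}\,S\mathcal ES+\mathrm{Re}\,\mathrm{Tr}\,S\mathcal EK .
\end{aligned}
$$

Set $v=1-\mathcal E$ and $\Phi_1=\frac58\mathrm{Tr}\,GS+\frac38\mathrm{Tr}\,SH$. Using $\mathrm{Re}\,\mathrm{Tr}\,SK=0$, we find

$$
\begin{aligned}
\Phi_1'+2|G|^2-I={}&\tfrac34\big|G+H+\tfrac12vG\big|^2+\tfrac14\big|K-\tfrac34vS\big|^2\\
&+\tfrac1{16}\mathrm{Tr}[G(8v-3v^2)G]+\tfrac3{64}\mathrm{Tr}[S(8v-3v^2)S].
\end{aligned} \tag{11}
$$

Since $0\le v\le2$, every term is nonnegative. Thus $\Phi_1'\ge I-2|G|^2$, however $V$ varies with $x$. This identity fixes the constant in (3).

For closed channels, set instead $v=1+\mathcal E$, so that $0\le v\le2/3$, and $\Phi_1=\frac12\mathrm{Tr}\,GS+\mathrm{Tr}\,SH$. Then

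$$
\begin{aligned}
\Phi_1'+|G|^2-I={}&2\big|G+H-\tfrac12vG\big|^2+\tfrac14|K+2vS|^2\\
&+\mathrm{Tr}[G(v-\tfrac12v^2)G]+\mathrm{Tr}[S(\tfrac54-v-v^2)S]\ \ge0 .
\end{aligned} \tag{12}
$$

The form $\Phi_1$ is indefinite, so the noise could decrease its average. The following lemma, proved in the End Matter, replaces it by a nonnegative function.

**Lemma.** *For each $\delta\in[0,1/2]$ there is a function $\Phi$ on Hermitian $2N\times2N$ matrices such that*

$$
0\le\Phi(\Gamma)\le C|\Gamma|^2,\qquad |\Phi(\Gamma)-\Phi(\tilde\Gamma)|\le C|\Gamma-\tilde\Gamma|\,(|\Gamma|+|\tilde\Gamma|),
$$

*and, almost everywhere along every noiseless trajectory with $\|\mathcal E\|\le1$,*

$$
\Phi'\ge(1-\delta)I+c\,\delta|\Gamma|^2-2|G|^2. \tag{13}
$$

*For closed channels, $-1\le\mathcal E\le-1/3$, the same holds with $|G|^2$ in place of $2|G|^2$.*

*Restoring the noise.—* Let $n=\lfloor L\rfloor$ and $x_j=L-n+j$ for $0\le j\le n$. Define

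$$
m_j=\langle F_{x_j}^2\rangle,\qquad s_j=\langle|\Gamma(x_j)|^2\rangle,\qquad 
\Omega_j=\sup\sum_i\Phi\big(\langle\chi_i\Gamma(x_j)\rangle\big).
$$

The supremum runs over finite orthonormal families $(\chi_i)$ of real random variables determined by the noise up to $x_j$. Bessel's inequality gives $0\le\Omega_j\le Cs_j$.

Take $j<n$ and such a family. Since $\Phi\ge0$, enlarging the family can only increase the sum. We may therefore assume that it spans the real and imaginary parts of all entries of $\Gamma(x_j)$. For $x_j\le y\le x_{j+1}$, put

$$
\Gamma_i(y)=\langle\chi_i\Gamma(y)\rangle,\qquad \tilde\Gamma_i(y)=M_0(y,x_j)\,\Gamma_i(x_j)\,M_0(y,x_j)^\dagger .
$$

We have $\Gamma(x_j)=\sum_i\chi_i\Gamma_i(x_j)$. Orthonormality, Eq. (7) and $\|M_0^{\pm1}\|\le e$ give

$$
\sum_iI(\tilde\Gamma_i)=\tfrac14|\lambda|^2m_j,\qquad \sum_i|\tilde\Gamma_i|^2\ge e^{-4}s_j .
$$

Bessel's inequality and (9) give

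$$
\sum_i|\Gamma_i-\tilde\Gamma_i|^2\le CJ^2s_{j+1},\qquad \sum_i\big(|\Gamma_i|^2+|\tilde\Gamma_i|^2\big)\le Cs_{j+1}. \tag{14}
$$

Integrate (13) along each $\tilde\Gamma_i$ and sum over $i$. In the final value of $\Phi$ and in the term $|G|^2$, replace $\tilde\Gamma_i$ by $\Gamma_i$. By (14) and the Cauchy–Schwarz inequality, this costs at most $C_2Js_{j+1}$, with $C_2$ absolute. The family remains admissible at $x_{j+1}$, so $\sum_i\Phi(\Gamma_i(x_{j+1}))\le\Omega_{j+1}$. Moreover, Bessel's inequality and (6) give

$$
2T\int_{x_j}^{x_{j+1}}\sum_i|G_i|^2\,dy\le m_{j+1}-m_j .
$$

Taking the supremum over families, we obtain

$$
m_{j+1}+T\Omega_{j+1}+C_2JTs_{j+1}\ \ge\ (1+r)m_j+T\Omega_j+c\,\delta Ts_j, \tag{15}
$$

where $r=(1-\delta)T|\lambda|^2/4$. Note that $r\le T\le J$.

Let $u_j=m_j+T\Omega_j+C_2JTs_j$. Then $0\le u_j-m_j\le C_3Ts_j$ with $C_3$ absolute. Choose $\delta=(C_2+C_3)J/c$, which is at most $1/2$ if $C_0$ is large. Equation (15) becomes

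$$
u_{j+1}-u_j\ge rm_j+JC_3Ts_j\ge ru_j .
$$

At the two ends, $u_0\ge\langle F\rangle^2$ and $u_n\le(1+C_3T|\lambda|^2)\langle F^2\rangle$. Since $\ln(1+r)\ge r(1-J)$,

$$
\phi(2\lambda)-2\phi(\lambda)\ge\frac{T|\lambda|^2}{4}\big[(1-\delta)(1-J)(L-1)-4C_3\big].
$$

This proves (5) for a sufficiently large absolute $C_0$. For closed channels, the second form of the Lemma allows the same argument with $2T$ in place of $T$, which doubles $\tau$.

*From fluctuations to Lyapunov exponents.—* Apply (5) to $\lambda/2,\lambda/4,\dots,\lambda/2^p$. For $|\lambda|\le4$ this gives

$$
\phi(\lambda)\ge2^p\phi(2^{-p}\lambda)+\tau|\lambda|^2\sum_{j=1}^p2^{-j-1}.
$$

By Jensen's inequality the first term is at least $\lambda\cdot\langle a\rangle$. Letting $p\to\infty$,

$$
\phi(\lambda)\ge\lambda\cdot\langle a\rangle+\tfrac12\tau|\lambda|^2. \tag{16}
$$

Expanding at $\lambda=0$ proves the variance bound of Theorem 2.

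For every realization of the noise, one has

$$
\overline{e^{-\beta(a_k-a_{k+1})}}=1,\qquad \overline{e^{-2a_N}}\le1. \tag{17}
$$

These are Jacobian relations of the kind used in Refs. [9,11], and the End Matter gives their proof. Let $(\mathbf e_k)$ be the standard basis of $\mathbb R^N$. By (17) and Jensen's inequality, $\overline{\phi(\lambda)}\le0$ for $\lambda=-\beta(\mathbf e_k-\mathbf e_{k+1})$ and for $\lambda=-2\mathbf e_N$. Inserting these vectors into (16) yields the first two bounds in (4).

For the conductance, (5) with $\lambda=-\mathbf e_N$ and (17) give

$$
\overline{\langle e^{-a_N}\rangle}\le e^{-\tau/2}\ \overline{\langle e^{-2a_N}\rangle^{1/2}}\le e^{-\tau/2}.
$$

The smallest singular value of $\Xi(L)$ is at most $e^{\sigma_N}$. If $z$ is a corresponding unit right singular vector, then

$$
e^{-2a_N}=[(\Xi^\dagger\Xi)^{-1}]_{NN}\ge|z_N|^2e^{-2\sigma_N}.
$$

Rotating the columns of $\Xi_0$ at random makes $z$ uniform on the sphere, where $|z_N|$ has mean at least $1/N$. Hence $e^{-\sigma_N}\le N\,\overline{e^{-a_N}}$. Since $g\le2Ne^{-\sigma_N}$, Theorem 2 is proved.

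To pass to the exponents, use the polar decomposition [3]

$$
M(L,0)=U_1\,\mathrm{Diag}(e^{\sigma},e^{-\sigma})\,U_2,\qquad U_1,U_2\in\mathcal U .
$$

The first $k$ columns of $\Xi(L)$ span the volume $e^{a_1+\dots+a_k}$. Let $d_k$ be the top-left $k\times k$ minor of $U_2\Xi_0$. The Cauchy–Binet formula gives

$$
\ln|d_k|\le\sum_{j\le k}(a_j-\sigma_j)\le0 .
$$

The average $\overline{\ln|d_k|}$ does not depend on $U_2$. It is finite because $d_k$ is a nonzero real-analytic function on $\mathcal U$. Thus $\overline{a_k}-\sigma_k$ is bounded by a constant depending only on $N$. For a stationary wire, we average (4) over the coefficients, divide by $L$ and let $L\to\infty$. In the original units,

$$
\Delta\equiv\min\Big\{\gamma_N,\ \min_{k<N}\frac{\gamma_k-\gamma_{k+1}}{\beta}\Big\}\ \ge\ \frac{T}{4q^2}\Big(1-\frac{C_0J}{q^{3/2}}\Big). \tag{18}
$$

The right-hand side is doubled if $q^2/3\le V-E\le q^2$.

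Finally, choose $q=\sqrt\Lambda+C_0^2J^{2/3}$ and put $\epsilon=J^{2/3}/q\le C_0^{-2}$. Then $1-C_0\epsilon^{3/2}\ge1-\epsilon\ge(1+\epsilon)^{-2}$. This proves Theorem 1 with $C_1=C_0^2+1$.

*Optimality of the bounds.—* We compare with the isotropic unitary model, for which $\Lambda=|E|$ and $J^2=2NT$. At fixed $N$ and $T$, Ref. [6] gives

$$
\gamma_k\underset{E\to+\infty}{\simeq}\frac{T}{2E}\Big(N-k+\frac12\Big),\qquad 
\gamma_k\underset{E\to-\infty}{\simeq}\sqrt{|E|}+\frac{T}{4|E|}(N-4k+2). \tag{19}
$$

The first formula saturates all $N$ inequalities (3) at once. The second saturates the closed-channel bound on the spacings, obtained from (18) with $q^2=|E|$. Both asymptotic spacings of Ref. [6] are therefore extremal, each within its class of backgrounds. The second formula also shows that the upper bound on $V-E$ cannot be dropped, since the spacings vanish as $V-E\to+\infty$.

The comparison extends to every $N$ and every disorder strength. According to Ref. [6], $2\gamma_1$ is the mean of $h>0$ for the weight

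$$
\omega(h)=h^{N-3/2}e^{-(h^3/12+Eh)/T}.
$$

From $\int_0^\infty(h\omega)'\,dh=0$, the mean of $h^3/4+Eh$ equals $T(N-\frac12)$. Jensen's inequality then gives $\gamma_1^3+E\gamma_1\le(2N-1)T/4$. Since $\gamma_1\ge(2N-1)\Delta$ and $(2N-1)T\ge J^2/2$, this model satisfies, for all $E\ge0$,

$$
\frac{T}{4(\sqrt E+C_1J^{2/3})^2}\ \le\ \Delta\ \le\ \frac{T}{\max(4E,\,J^{4/3})}. \tag{20}
$$

For $\beta=2$ and $J^2=2NT$, our bound on $\Delta$ can thus be improved at most by an absolute factor. This factor tends to $1$ as $J^2/\Lambda^{3/2}\to0$, uniformly in $N$.

*Discussion and conclusion.—* The DMPK spacing is not exact beyond weak isotropic scattering, but it survives as a lower bound. At weak disorder, and for given $T$ and $\Lambda$, no choice of thresholds, correlations or background lowers a spacing below the isotropic value or raises the localization length above it, to leading order. At any disorder, the localization length is $O(N)$ when $\Lambda$ and $J$ are bounded and $T$ is of order $1/N$.

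Several questions remain open. We have not computed $C_0$, and the optimal constant at strong disorder is unknown. We obtain no upper bounds on individual spacings, and no anisotropic version of the relation of Ref. [6] between $\gamma_N$ and the density of states. The bounds also say nothing about degenerate covariances, such as purely diagonal disorder, for which $T=0$.

## End Matter

*Comparison with the noiseless wire.—* We prove (9). Let $X$ be a fixed Hermitian matrix and $X_y=(M^{-1})^\dagger XM^{-1}$, with $M=M(y,x)$. Itô's formula gives

$$
dX_y=\Big[-\mathcal A^\dagger X_y-X_y\mathcal A+\sum_\alpha\mathcal N_\alpha^\dagger X_y\mathcal N_\alpha\Big]dy-\sum_\alpha\big(\mathcal N_\alpha^\dagger X_y+X_y\mathcal N_\alpha\big)dw_\alpha .
$$

Here $\|\mathcal A\|\le1$, and both $\sum_\alpha\mathcal N_\alpha^\dagger\mathcal N_\alpha$ and $\sum_\alpha\mathcal N_\alpha\mathcal N_\alpha^\dagger$ have norm at most $J^2$. Hence

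$$
\sum_\alpha|\mathcal N_\alpha^\dagger X_y+X_y\mathcal N_\alpha|^2\le4J^2|X_y|^2,\qquad 
\Big|\sum_\alpha\mathcal N_\alpha^\dagger X_y\mathcal N_\alpha\Big|\le J^2|X_y| .
$$

The second bound follows by pairing with a test matrix and applying the Cauchy–Schwarz inequality. Neither bound involves $N$.

For $y-x\le1$, Gronwall's lemma gives $\langle|X_y|^2\rangle\le C|X|^2$. Applied to the difference with the noiseless solution $X_y^0$, it then gives $\langle|X_y-X_y^0|^2\rangle\le CJ^2|X|^2$. By (8),

$$
\mathrm{Tr}\,X\big[\Gamma(x)-M_0^{-1}\langle\Gamma(y)\rangle_x(M_0^{-1})^\dagger\big]=\big\langle\mathrm{Tr}\,(X_y-X_y^0)\Gamma(y)\big\rangle_x .
$$

Since $X_y$ is independent of the noise up to $x$, the right-hand side is at most $CJ|X|\langle|\Gamma(y)|^2\rangle_x^{1/2}$. Taking the supremum over a countable dense set of $X$ with $|X|=1$ bounds the norm of the bracket. Both inequalities in (9) follow, because $\|M_0^{\pm1}\|\le e$.

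*Proof of the Lemma.—* We first construct a nonnegative form with a nonoptimal constant, in the spirit of hypocoercivity [14]. For $0<\ell\le1$, let

$$
p(t)=G+tS+t^2H,\qquad \Phi_2=2\int_0^\ell\Big(1-\frac t\ell\Big)|p(t)|^2dt,
$$

$$
\rho_0^2=|G|^2+\ell^2|S|^2+\ell^4|H|^2,\qquad \rho^2=\rho_0^2+\ell^2|K|^2 .
$$

A prime still denotes the derivative along the wire. By (10), $|p'-\partial_tp|\le4\ell\rho$ and $|p|\le3\rho$ on $[0,\ell]$. Integrating by parts in $t$,

$$
\Phi_2'\ge-2|G|^2+\frac2\ell\int_0^\ell|p|^2dt-C\ell^2\rho^2 .
$$

The Gram matrix of $1,t,t^2$ on $[0,1]$ is positive definite, so the middle term is at least $c_0\rho_0^2$ with $c_0>0$ absolute. The definition of $I$ gives $\ell^2I\le\frac12\rho_0^2-\frac14\ell^2|K|^2$, hence $\rho_0^2\ge\ell^2I+\frac14\rho^2$. Also $\rho^2\ge\ell^4|\Gamma|^2$. Fixing a small absolute $\ell$, we obtain

$$
\Phi_2'\ge\theta I+\eta|\Gamma|^2-2|G|^2, \tag{A1}
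$$

with absolute constants $\theta=c_0\ell^2\le1/2$ and $\eta>0$.

Both $|\Phi_1|$ and $\Phi_2$ are at most $C|\Gamma|^2$. We can thus choose an absolute $\mu$ such that $\Phi_1+\mu I>\Phi_2$ whenever $I>\eta|\Gamma|^2$. Define

$$
\Phi_3=\max(\Phi_1+\mu I,\ \Phi_2)\ge0 .
$$

The first branch has derivative at least $I-2|G|^2$, by (11) and the conservation of $I$. Where the second branch attains the maximum we have $I\le\eta|\Gamma|^2$, and (A1) gives the same bound. Hence $\Phi_3'\ge I-2|G|^2$ almost everywhere.

With $b=\delta/(1-\theta)\in[\delta,1]$, the function

$$
\Phi=(1-b)\Phi_3+b\,\Phi_2
$$

satisfies (13). Its growth and Lipschitz bounds hold because it is built from bounded quadratic forms by a maximum and a convex combination. For closed channels, use (12) instead of (11) and replace $\Phi_2,\theta,\eta$ by their halves.

*Averages over the initial frame.—* We prove (17). For an injective real-linear map $A$ from $\mathbb R^d$ to a Euclidean space, the average of $|Az|^{-d}$ over the unit sphere is the inverse of the factor by which $A$ multiplies $d$-dimensional volumes. This follows by computing the volume of $\{|Az|\le1\}$ in polar coordinates.

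Rotate columns $k$ and $k+1$ of $\Xi_0$ by a uniformly random $2\times2$ unitary matrix (real if $\beta=1$) with first column $z$. This preserves the Haar measure. Let $A$ be the corresponding $2\times2$ diagonal block of $R$. After the rotation, $e^{a_k}=|Az|$ and $e^{a_k+a_{k+1}}=|\det A|$, so

$$
e^{-\beta(a_k-a_{k+1})}=|\det A|^\beta\,|Az|^{-2\beta}.
$$

Here $d=2\beta$ and the volume factor is $|\det A|^\beta$, so the average over $z$ equals $1$.

Next, denote the columns of $\Xi_0$ by $\xi_j$ and replace $\xi_N$ by $\xi_N\cos\vartheta+\Sigma\xi_N\sin\vartheta$. This also preserves the Haar measure. With $M=M(L,0)$, let $\zeta_1$ and $\zeta_2$ be the components of $M\xi_N$ and $M\Sigma\xi_N$ orthogonal to $M\xi_1,\dots,M\xi_{N-1}$. After the replacement,

$$
e^{a_N}=|\zeta_1\cos\vartheta+\zeta_2\sin\vartheta| .
$$

The vectors $\xi_1,\dots,\xi_{N-1}$ are $\Sigma$-orthogonal to themselves, to one another, to $\xi_N$ and to $\Sigma\xi_N$. Current conservation therefore gives $\zeta_1^\dagger\Sigma\zeta_1=0$ and $\zeta_1^\dagger\Sigma\zeta_2=-1$. For every real $t$,

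$$
|\zeta_1|\,|\zeta_2-t\zeta_1|\ge|\zeta_1^\dagger\Sigma(\zeta_2-t\zeta_1)|=1 .
$$

The real parallelogram spanned by $\zeta_1$ and $\zeta_2$ thus has area at least $1$. The case $d=2$ shows that the average of $e^{-2a_N}$ over $\vartheta$ is at most $1$, which completes the proof of (17).
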